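\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\Rad}{\mathrm{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\stge}{\ge_{\mathrm{st}}}

\title{Discretization effects in lower bounds for tails\\ of sums of independent symmetric random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a sum of $n$ independent symmetric real random variables $X_i$ with $\P(|X_i|\ge h)\ge p_i$. Mattner (2008) bounded $\P(|S|>th)$ from below, optimally up to discretization effects. We find the greatest lower bound, for every $n$, if the fractional part of $t$ is less than $r/(2r+1)$ and all $p_i$ are at most $1/(4r)$, for some positive integer $r$. It is attained by three point laws, and examples with $t<1/2$ show that neither constant can be increased. For equal $p_i\in\,]0,1[$ and every fixed $t$, we determine the supremum of $\P(|S|\le th)$ asymptotically as $n\to\infty$. Here an infinite sequence of four point laws appears. We deduce the best additive constant in a stochastic comparison with sums of three point variables.
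\end{abstract}

{\footnotesize\noindent
{\em 2020 Mathematics Subject Classification:} 60E15, 60G50.\\
{\em Keywords and phrases:} chain decomposition, concentration function, Littlewood-Offord problem, peakedness, symmetric three point convolution.\par}

\section{Introduction}

Let $S=\sum_{i=1}^nX_i$ be a sum of independent and symmetric $\R$-valued random variables with
\begin{equation}\label{ass}
\P(|X_i|\ge h)\ \ge\ p_i\qquad(i=1,\ldots,n),
\end{equation}
where $h>0$ and $p\in[0,1]^n$. We always write $t\in[0,\infty[$ as $t=m+\tau$ with $m\in\N_0$ and $\tau\in[0,1[$. Improving on Nagaev (2001), Mattner (2008, Theorem 2.4) proved that
\begin{equation}\label{mattner}
\P(|S-x|\le th)\ \le\ \Q_p([-m,m+1])\qquad(x\in\R).
\end{equation}
Here $\Q_p$ is the convolution of the three point laws $(1-p_i)\delta_0+p_i\Rad_1$, with the notation $\Rad_a:=\frac12(\delta_{-a}+\delta_a)$. Let $M(p,t)$ be the supremum of $\P(|S|\le th)$ under \eqref{ass}, so that $1-M(p,t)$ is the best lower bound for $\P(|S|>th)$. Then
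\[
\Q_p([-m,m])\ \le\ M(p,t)\ \le\ \Q_p([-m,m+1]).
\]
This gap is the discretization effect left open by Mattner. It persists for large $n$: if all $p_i$ equal a fixed number in $]0,1[$, the ratio of the two bounds tends to $(2m+2)/(2m+1)$. For $\tau\ge1/2$, equality in \eqref{mattner} occurs with $x=h/2$, and insisting on $x=0$ costs at most a factor $1-\min_ip_i$. The case $\tau<1/2$ corresponds to the interval lengths excluded in Mattner's Corollary 2.5.

Our main result concerns this case. For all $n,r\in\N$, we show that
\begin{equation}\label{main}
M(p,t)=\Q_p([-m,m])\qquad\text{if }\ \tau<\frac r{2r+1}\ \text{ and }\ \max_ip_i\le\frac1{4r}.
\end{equation}
Thus, for each $\tau<1/2$ and sufficiently small $p_i$, Mattner's lower bound can be raised by exactly $\Q_p(\{m+1\})$. For every $r$, statement \eqref{main} becomes false, already for $m=0$, if either constant is increased. This follows from our second result: for fixed $\alpha\in\,]0,1[$ and $t\ge0$, and $p=(\alpha,\ldots,\alpha)\in[0,1]^n$,
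\begin{equation}\label{limit}
\lim_{n\to\infty}\sqrt{\frac{\pi n}2}\,M(p,t)\ =\ \max_{k\in\N}\frac{\lfloor kt\rfloor+1}{\sqrt{w_k}},
\end{equation}
where $w_k:=\alpha k^2$ for even $k$ and $w_k:=\alpha k^2+1-\alpha$ for odd $k$. The index $k=2$ belongs to the three point law, and an odd $k$ to the law $(1-\alpha)\Rad_{1/k}+\alpha\Rad_1$. Every odd $k$ is the only maximizer for suitable $\alpha$ and $t$. We do not determine $M(p,t)$ for general $p$ and $t$ at finite $n$.

Section \ref{sec:exact} proves \eqref{main}, and Section \ref{sec:asym} proves \eqref{limit} and the optimality of the constants. In Section \ref{sec:comp} the two results are combined into a sharp stochastic comparison. Section \ref{sec:hist} discusses related work and the origin of the tools.

\section{A Kanter inequality for an odd number of points}\label{sec:exact}

A symmetric law satisfying \eqref{ass} is a mixture of laws
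\begin{equation}\label{four}
(1-p_i)\Rad_{a_i}+p_i\Rad_{b_i}\qquad\text{with }0\le a_i\le b_i\text{ and }b_i\ge h.
\end{equation}
This is clear for $p_i\in\{0,1\}$. Otherwise take for $a_i$ and $b_i$ the quantiles of $|X_i|$ of orders $(1-p_i)u$ and $1-p_iu$, with $u$ uniform on $]0,1[$. So upper bounds need only be proved for the laws \eqref{four}.

The difficulty is that $b_i-a_i$ and $2a_i$ may both be shorter than the interval considered. We shall split such a law into biased coins with the long step $a_i+b_i$ and a fair coin with the short step $2a_i$. The first lemma treats long steps, the second assembles short steps into long ones, and the third combines the two contributions.

Throughout this section, $r\in\N$ is fixed and $\beta:=1/(2r)$. For $v\in\,]0,\pi[$ we define $\rho>0$, $\theta\in\,]0,\pi/2[$, $c$ and $\Psi$, all depending on $v$, by
\[
1-\beta+\beta e^{\mathrm iv}=\rho e^{\mathrm i\theta},\qquad
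c:=\cos\frac v2,\qquad
\Psi(y):=\cos\big(\operatorname{dist}(y,v\Z)\big)\quad(y\in\R).
\]
The function $\Psi$ is positive, even and $v$-periodic. We have
\[
\rho^2=1-4\beta(1-\beta)\sin^2\frac v2,\qquad
\frac{\mathrm d\theta}{\mathrm dv}=\frac12-\frac{1-2\beta}{2\rho^2}.
\]
Hence $\rho$ is decreasing in $v$, and $\theta$ is concave with value $0$ and slope $\beta$ at $v=0$. In particular,
\begin{equation}\label{theta}
0\ <\ 2r\theta\ \le\ v.
\end{equation}

\begin{lemma}\label{long}
Let $\xi_1,\ldots,\xi_{j+k+l}$ be independent Bernoulli variables, $j$ of them with success probability $\beta$, $k$ with $1-\beta$, and $l$ with $1/2$. Let $d_i\ge1$ for all $i$, and let $C\subset\R$ satisfy $|x-y|<1$ for $x,y\in C$. Then
\[
\P\Big(\sum_id_i\xi_i\in C\Big)\ \le\ \frac1\pi\int_0^\pi\rho^{j+k}c^l\,\Psi\Big((j-k)\theta+\frac{lv}2\Big)\dd v.
\]
\end{lemma}

\begin{proof}
We use two known facts about a sum $Z=\sum_i\xi_i$ of independent nondegenerate Bernoulli variables and a mode $z$ of $Z$. First, $(\xi_i)$ lies in a given antichain of the discrete cube with probability at most $\P(Z=z)$; see Yehuda \& Yehudayoff (2021, Theorem 2). Second, $|\E Z-z|\le1$; see Darroch (1964).

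The event in question defines an antichain. By Fourier inversion, its probability is therefore at most
\[
\P(Z=z)=\frac1\pi\int_0^\pi\rho^{j+k}c^l\cos\Phi\dd v,\qquad
\Phi(v):=(j-k)\theta+\Big(k+\frac l2-z\Big)v.
\]
It remains to show that replacing $\cos\Phi$ by $\Psi(\Phi)$ does not decrease the integral. We have $\Phi(0)=0$ and $|\Phi'(0)|=|\E Z-z|\le1$. Changing the sign of $\Phi$ if necessary, we may assume that $\Phi$ is concave, so that $\Phi(v)\le v$.

Let $v_0$ be the first point with $\Phi(v_0)=-\pi/2$, or $v_0:=\pi$ if there is none. On $]0,v_0[$ we have $\operatorname{dist}(\Phi,v\Z)\le|\Phi|\le\pi$ and hence $\cos\Phi\le\Psi(\Phi)$. If $v_0<\pi$, then $-\Phi'$ is positive and increasing on $[v_0,\pi[$, so $H:=\rho^{j+k}c^l/(-\Phi')$ is positive and decreasing there. The second mean value theorem gives, for some $v_1\in[v_0,\pi]$,
\[
\int_{v_0}^\pi\rho^{j+k}c^l\cos\Phi\dd v
=H(v_0)\int_{v_0}^{v_1}(-\Phi')\cos\Phi\dd v
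=-H(v_0)\big(1+\sin\Phi(v_1)\big)\le0.
\]
Since $\Psi>0$, the claim follows.
\end{proof}

Let $(K_N,L_N)_{N\in\N_0}$ be the Markov chain on $\N_0\times\{1,\ldots,r\}$ which starts at $(0,1)$ and moves as follows. From $(k,l)$ with $l<r$, it goes to $(k,l\pm1)$ with probability $(l\pm1)/(2l)$. From $(k,r)$, it goes to $(k+1,1)$ with probability $1/r$, and otherwise to $(k,r-1)$. By an {\em $l$-chain} we mean a set of $l$ real numbers with mutual distances at least $1/r$.

\begin{lemma}\label{short}
Let $a_1,\ldots,a_N\ge\beta$. Then $\Rad_{a_1}*\cdots*\Rad_{a_N}$ is a mixture of laws
\[
U*\Rad_{e_1}*\cdots*\Rad_{e_k}
\]
with $e_1,\ldots,e_k\ge1/2$ and $U$ uniform on an $l$-chain, where $(k,l)$ is distributed as $(K_N,L_N)$. If all $a_i$ equal $\beta$, we can have all $e_i$ equal to $1/2$, and each chain an arithmetic progression with difference $1/r$ centred at $0$.
\end{lemma}

\begin{proof}
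Start with $U=\delta_0$ and convolve with one factor $\Rad_a$ at a time. If $U$ is uniform on the chain $x_1<\cdots<x_l$, then the $2l$ points $x_i\pm a$, counted with multiplicity, split into the chains
\[
\{x_1-a,\ x_1+a,\ x_2+a,\ldots,x_l+a\}\quad\text{and}\quad\{x_2-a,\ldots,x_l-a\}
\]
of sizes $l+1$ and $l-1$. If $l=r$, split the first chain further into its $r-1$ inner points and its two endpoints. The endpoints have distance at least $1$, so their uniform law is $\delta_y*\Rad_e$ with $e\ge1/2$, and here we continue with the $1$-chain $\{y\}$. Weighting each piece by its size gives the stated transition probabilities. If $a=\beta$, the construction preserves centred progressions with difference $1/r$ and yields $e=1/2$.
\end{proof}

\begin{lemma}\label{balance}
Let $v\in\,]0,\pi[$, let $W_N$ have the law $\Rad_1^{*N}$, and put
\[
f_N:=\rho^N\sup_{y\in\R}\E\Psi(y+\theta W_N),\qquad g_N:=\E c^{K_N}.
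\]
Then
\[
2^{-n}\sum_{N=0}^n\binom nNf_N\,g_{n-N}\ \le\ \Big(1-\beta\sin^2\frac v2\Big)^n\qquad(n\in\N_0).
\]
\end{lemma}

\begin{proof}
By \eqref{theta}, the numbers
\[
\zeta_l:=\frac1l\sum_{i=1}^l\cos\big((l+1-2i)\theta\big)=\frac{\sin l\theta}{l\sin\theta}\qquad(l=1,\ldots,r)
\]
are positive and decreasing in $l$. We claim that
\begin{equation}\label{average}
\frac1l\sum_{i=1}^l\Psi(y+2i\theta)\ \le\ \zeta_l\qquad(y\in\R,\ l=1,\ldots,r).
\end{equation}
Reduce the points $y+2i\theta$ modulo $v$ to $[-v/2,v/2[$ and order the results as $y_1\le\cdots\le y_l$. Their mutual distances are at least $2\theta$, because $2\theta\le2i\theta\le v-2\theta$ for $1\le i<l$. So for $i\le(l+1)/2$,
\[
\cos y_i+\cos y_{l+1-i}\le2\cos\frac{y_{l+1-i}-y_i}2\le2\cos\big((l+1-2i)\theta\big),
\]
and \eqref{average} follows by summation.

Fix $N$. Let $L^*:=r$ if one of $L_0,\ldots,L_N$ equals $r$, and $L^*:=L_N$ otherwise. Carry out the construction of Lemma \ref{short} with all $a_i=\beta$, but stop splitting as soon as an $r$-chain appears, letting the remaining factors merely translate it. After scaling by $2r\theta$, this represents the law of $\theta W_N$ as a mixture of uniform laws on progressions with difference $2\theta$, whose size is distributed as $L^*$. Hence \eqref{average} yields
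\begin{equation}\label{fN}
f_N\ \le\ \rho^N\,\E\zeta_{L^*}.
\end{equation}

Next, take characteristic functions at $2r\theta$ in the second statement of Lemma \ref{short}. Using $r\theta\le v/2$ and $L_N\le L^*$, we get
\[
\cos^N\theta=\E\big(\cos^{K_N}(r\theta)\,\zeta_{L_N}\big)\ \ge\ \E\big(c^{K_N}\zeta_{L^*}\big).
\]
If $L^*<r$, then $K_N=0$. So the nonnegative variables $1-c^{K_N}$ and $\zeta_{L^*}-\zeta_r$ have product zero, which implies $\operatorname{Cov}(c^{K_N},\zeta_{L^*})\ge0$. Together with \eqref{fN}, this shows that
\[
f_N\,g_N\ \le\ (\rho\cos\theta)^N.
\]

Finally, $f_N$ decreases in $N$, as is seen by conditioning on one step of the walk, and $g_N$ decreases since $K_N$ increases. Thus $(f_N-f_{n-N})(g_N-g_{n-N})\ge0$, and therefore
\[
2^{-n}\sum_{N=0}^n\binom nNf_Ng_{n-N}\le2^{-n}\sum_{N=0}^n\binom nNf_Ng_N\le\Big(\frac{1+\rho\cos\theta}2\Big)^n.
\]
This is the claim, since $\rho\cos\theta=1-2\beta\sin^2(v/2)$.
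\end{proof}

\begin{theorem}\label{exact}
Let $n,r\in\N$, $m\in\N_0$, $h>0$ and $p\in[0,\frac1{4r}]^n$. Let $C_0,\ldots,C_m\subset\R$ be Borel sets with
\[
|x-y|<\frac{2r}{2r+1}\,h\quad(x,y\in C_0),\qquad
|x-y|<2h\quad(x,y\in C_j,\ j\ge1).
\]
If $X_1,\ldots,X_n$ are independent and symmetric and satisfy \eqref{ass}, then
\[
\P\Big(S\in\bigcup_{j=0}^mC_j\Big)\ \le\ \Q_p([-m,m]).
\]
\end{theorem}

\begin{proof}
We may assume that the $X_i$ have the laws \eqref{four}, and hence that the $C_j$ are finite. By scaling, we may also take $h=1+\beta$, so that the distances within $C_0$ are less than $1$.

{\em The case $m=0$.} The law \eqref{four} is the mixture of $\Rad_{a_i}$ and $(1-\frac\beta2)\Rad_{a_i}+\frac\beta2\Rad_{b_i}$ with weights $1-4rp_i$ and $4rp_i$. The factors of $\Q_p$ decompose in the same way, with $a_i=0$ and $b_i=1$. Conditioning on the terms with law $\Rad_{a_i}$ only translates $C_0$. So it suffices to treat the case where all $p_i$ equal $\beta/2$.

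Dropping the index $i$, we write the law of a term with $a<\beta$ as
\begin{equation}\label{type1}
(1-\beta)\,\Rad_a+\beta\,\Rad_{(b+a)/2}*\Rad_{(b-a)/2},
\end{equation}
where $b\pm a\ge1$. We write the law of a term with $a\ge\beta$ as
\begin{equation}\label{type2}
\tfrac12\Rad_a+\tfrac14\big((1-\beta)\delta_{-a}+\beta\delta_b\big)+\tfrac14\big(\beta\delta_{-b}+(1-\beta)\delta_a\big).
\end{equation}
Up to translations, the last two components are the laws of $(a+b)\xi$, where $a+b\ge1$ and $\xi$ is Bernoulli with success probability $\beta$ and $1-\beta$, respectively.

Let there be $n_1$ terms of the first kind and $n_2$ of the second, and choose a component independently for each term. Let $J$ count the choices of the second component in \eqref{type1}, and let $j$ and $k$ count those of the second and third components in \eqref{type2}. Then $J$ and $N:=j+k$ are independent and binomial with parameters $(n_1,\beta)$ and $(n_2,\frac12)$. Given $N$, the difference $j-k$ is distributed as $W_N$.

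Apply Lemma \ref{short} to the $n_2-N$ terms with the first component in \eqref{type2}. This produces $K$ factors $\Rad_e$ with $e\ge1/2$, where, given all previous choices, $K$ is distributed as $K_{n_2-N}$. Now condition on the summand with law $U$ and on the terms with the first component in \eqref{type1}. Lemma \ref{long}, applied with $l=2J+K$ to a translate of $C_0$, and the periodicity of $\Psi$ give
\begin{align*}
\P(S\in C_0)
&\le\frac1\pi\int_0^\pi\E\Big(\rho^Nc^{2J+K}\,\Psi\big((j-k)\theta+\tfrac12Kv\big)\Big)\dd v\\
&\le\frac1\pi\int_0^\pi(1-\beta+\beta c^2)^{n_1}\,2^{-n_2}\sum_{N=0}^{n_2}\binom{n_2}Nf_N\,g_{n_2-N}\dd v\\
&\le\frac1\pi\int_0^\pi\Big(1-\beta\sin^2\frac v2\Big)^n\dd v,
\end{align*}
where the last step uses Lemma \ref{balance}. The final integrand is the characteristic function of $\Q_p$, so the last line equals $\Q_p(\{0\})$.

{\em The case $m\ge1$.} We use induction on $n$, for all $m$ at once, starting from the trivial case $n=0$. We may assume that $A:=\bigcup_{j=0}^mC_j$ is nonempty. Put $b:=b_n$.

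For some $j\ge1$, one of the sets $C_j\pm2b$ is disjoint from $A$. Indeed, if $\min A$ or $\max A$ lies in a set $C_j$ with $j\ge1$, take this $j$. Otherwise both lie in $C_0$, and any $j$ will do. Reflecting $A$ if necessary, we assume $(C_j-2b)\cap A=\emptyset$.

Let $P$ be the law of $X_1+\cdots+X_{n-1}$ and put $q_l:=\Q_{(p_1,\ldots,p_{n-1})}([-l,l])$. The induction hypothesis gives
\begin{align*}
P(A+b)+P(A-b)&\le P\big((A+b)\cup(C_j-b)\big)+P\Big(\bigcup_{i\ne j}(C_i-b)\Big)\\
&\le q_{m+1}+q_{m-1},
\end{align*}
and also $P(A\pm a_n)\le q_m$. Therefore
\[
\P(S\in A)\le(1-p_n)q_m+\frac{p_n}2(q_{m+1}+q_{m-1})=\Q_p([-m,m]).\qedhere
\]
\end{proof}

\begin{corollary}
Statement \eqref{main} holds for all $n,r\in\N$. If instead $\tau\ge1/2$, then $M(p,t)\ge(1-\min_ip_i)\,\Q_p([-m,m+1])$ for every $p\in[0,1]^n$.
\end{corollary}

\begin{proof}
Let $h=1$. The interval $[-t,t]$ is the union of $m$ half-open intervals of length $2$ and a closed one of length $2\tau$. So Theorem \ref{exact} gives the upper bound in \eqref{main}, and the three point laws attain it.

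For the second claim, let $p_1$ be minimal and put $p':=(0,p_2,\ldots,p_n)$. Take $X_1\sim(1-p_1)\Rad_{1/2}+p_1\Rad_1$ and three point laws for the other terms. Then $\P(|S|\le t)\ge(1-p_1)\Q_{p'}([-m,m+1])$. Moreover $\Q_{p'}([-m,m+1])\ge\Q_p([-m,m+1])$, by \eqref{mattner} with $p'$ in place of $p$, applied to a sum with law $\Q_p$.
\end{proof}

\noindent{\bf Example.} Let $n=5$ and all $p_i=1/4$. For $t<1$, inequality \eqref{mattner} says $2^{15}M(p,t)\le19846$. For $t<1/3$, the true value is $12276$, by \eqref{main}. If each $X_i$ is the mean of three independent random signs, then \eqref{ass} holds with $h=1$, and $2^{15}\,\P(|S|\le1/3)=2\binom{15}7=12870$. So $M(p,\cdot)$ jumps at $1/3$.

\section{Four point laws and asymptotic optimality}\label{sec:asym}

In this section $h=1$, the numbers $\alpha\in\,]0,1[$ and $t\ge0$ are fixed, and $p=(\alpha,\ldots,\alpha)\in[0,1]^n$. Put $\gamma_k:=(\lfloor kt\rfloor+1)/\sqrt{w_k}$, with $w_k$ as in \eqref{limit}. Since $\gamma_k\to t/\sqrt\alpha<\gamma_2$, the maximum $\Gamma:=\max_k\gamma_k$ exists. The inequality
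\begin{equation}\label{floor}
\lfloor jy\rfloor+1\ \le\ j(\lfloor y\rfloor+1)\qquad(j\in\N,\ y\ge0)
\end{equation}
shows that $\gamma_k\le\gamma_2$ for even $k$.

\begin{theorem}\label{asym}
We have $\lim_{n\to\infty}\sqrt{\pi n/2}\,M(p,t)=\Gamma$. The same holds if $\P(|S|\le t)$ is replaced by $\sup_x\P(|S-x|\le t)$ in the definition of $M$.
\end{theorem}

\begin{proof}
{\em Lower bound.} Let $k$ be odd and $a=1/k$, or let $k=2$ and $a=0$. For $i<n$ take $X_i\sim(1-\alpha)\Rad_a+\alpha\Rad_1$. Then $kX_i$ is integer valued, with maximal span $2$ and variance $w_k$. Take $X_n\sim\Rad_b$, with $b\in\{1,1+1/k\}$ chosen so that $kS$ has the parity of $\lfloor kt\rfloor$. There are $\lfloor kt\rfloor+1$ integers of this parity in $[-kt,kt]$. By the local limit theorem, $kS$ takes each of them with probability $(2+o(1))/\sqrt{2\pi nw_k}$. So the lower limit is at least $\gamma_k$, and hence at least $\Gamma$.

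For the upper bound, we consider sums $S_n$ of $n$ terms with laws \eqref{four}, whose parameters may depend on $n$, and arbitrary $x_n\in\R$. We must show that
\begin{equation}\label{goal}
\limsup\sqrt n\,\P(|S_n-x_n|\le t)\ \le\ \sqrt{2/\pi}\;\Gamma.
\end{equation}
Having passed to a subsequence realizing the upper limit, we are free to pass to further ones. We shall use this consequence of \eqref{mattner} and the local limit theorem:
\begin{itemize}
\item[$(*)$] A sum of $N$ terms with $b_i\ge B$ lies in a given interval of length $B$ with probability $O(N^{-1/2})$, where the constant depends only on $\alpha$.
\end{itemize}

{\em Upper bound if all $b_i$ are at most a constant $B$.} We may assume that the empirical measures of the pairs $(a_i,b_i)$ converge weakly to a law $\nu$. By $(*)$, the measures $\mu_n:=\sqrt n\,\P(S_n-x_n\in\cdot)$ are uniformly bounded on unit intervals. So we may assume that they converge to a measure $\mu$, both vaguely and as tempered distributions. Put
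\[
\varphi_{a,b}(u):=(1-\alpha)\cos au+\alpha\cos bu,\qquad
\sigma^2:=\int\big((1-\alpha)a^2+\alpha b^2\big)\dd\nu(a,b),
\]
and let $\varphi_n:=\prod_i\varphi_{a_i,b_i}$. From $|\varphi_{a,b}(u)|\le\exp(-\frac\alpha2\sin^2bu)$ we obtain
\begin{equation}\label{fourier}
\sup_n\sqrt n\int_{-u_0}^{u_0}|\varphi_n|\dd u<\infty\quad(u_0>0),\qquad
\sqrt n\int_{-1/B}^{1/B}|\varphi_n|\dd u\to\frac{\sqrt{2\pi}}\sigma.
\end{equation}
The first relation follows by H\"older's inequality, and the second by dominated convergence, since $\varphi_n(u/\sqrt n)\to e^{-\sigma^2u^2/2}$.

The set $G$ of all $u$ with $|\varphi_{a,b}(u)|=1$ for every $(a,b)$ in the support of $\nu$ is a proper closed subgroup of $\R$. Define $s>0$ by $G=(2\pi/s)\Z$ if $G\ne\{0\}$, and put $s:=1$ otherwise. The averages $\frac1n\sum_i(1-|\varphi_{a_i,b_i}|)$ converge locally uniformly to a continuous function vanishing only on $G$. Hence $\varphi_n$ is exponentially small on compact sets disjoint from $G$.

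Let $g(x)=\int e^{\mathrm iux}\psi(u)\dd u$ with $\psi$ smooth and compactly supported. Since $e^{\mathrm ius}-1$ vanishes on $G$, the first part of \eqref{fourier} now yields
\[
\Big|\int\big(g(x+s)-g(x)\big)\dd\mu_n(x)\Big|\le\sqrt n\int|\psi(u)|\,|e^{\mathrm ius}-1|\,|\varphi_n(u)|\dd u\to0.
\]
Such functions $g$ are dense in the Schwartz space, so $\mu$ is $s$-periodic.

Choose $\psi$ supported in $[-1/B,1/B]$ with $0\le\psi\le\psi(0)=1$. Then $\int g(x)\dd x=2\pi$, and \eqref{fourier} gives $|\int g(x+y)\dd\mu(x)|\le\sqrt{2\pi}/\sigma$ for all $y$. Integrating over $y\in[0,s[$ and using periodicity, we get $2\pi\mu([0,s[)\le s\sqrt{2\pi}/\sigma$. Hence
\begin{equation}\label{periodic}
\limsup\mu_n([-t,t])\le\mu([-t,t])\le\sqrt{\frac2\pi}\,\big(\lfloor2t/s\rfloor+1\big)\frac s{2\sigma}.
\end{equation}
If $G=\{0\}$, the right hand side is at most $\sqrt{2/\pi}\,\gamma_2$, because $\sigma^2\ge\alpha$. Otherwise pick $(a,b)$ in the support of $\nu$ with $(1-\alpha)a^2+\alpha b^2\le\sigma^2$. As $|\varphi_{a,b}(2\pi/s)|=1$, the numbers $2a/s$ and $k:=2b/s$ are integers of equal parity. Thus $(2\sigma/s)^2\ge w_k$, and $2/s\le k$ since $b\ge1$. So the right hand side of \eqref{periodic} is at most $\sqrt{2/\pi}\,\gamma_k$. This proves \eqref{goal} in the bounded case.

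{\em Upper bound in general.} Arrange $b_1\le\cdots\le b_n$, fix $\varepsilon\in\,]0,1/3[$, and put $N:=\lfloor\varepsilon n\rfloor$, $B_1:=b_{2N}$ and $B_2:=b_{n-N}$. We may assume that $B_2/B_1$ is bounded or tends to infinity.

If it is bounded, condition on the first $2N$ and the last $N$ terms, and divide the others by $B_1\ge1$. The bounded case then gives \eqref{goal} with an additional factor $(1-3\varepsilon)^{-1/2}$ on the right.

Suppose that $B_2/B_1\to\infty$. Let $U_1$, $U_2$ and $V$ be the sums of the first, second and last $N$ terms, and condition on the rest. By $(*)$, each $U_i$ lies in a given interval of length $2t$ with probability $O(n^{-1/2})$. If $|y|\ge2t$ and $|U_1+U_2-y|\le t$, then $|U_1|$ or $|U_2|$ is at least $|y|/4$. Independence and Chebyshev's inequality thus give, for large $n$ and uniformly in $y\in\R$,
\[
\P(|U_1+U_2-y|\le t)\ \le\ O(n^{-1/2})\,\min\{1,\,nB_1^2/y^2\}.
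\]
Split the range of $x-V$ into intervals of length $B_2$ and apply $(*)$ to $V$. Uniformly in $x$, we obtain
\begin{align*}
\P(|U_1+U_2+V-x|\le t)&\le O(n^{-1})\Big(1+\sum_{j\ge1}\min\Big\{1,\frac{nB_1^2}{j^2B_2^2}\Big\}\Big)\\
&\le O(n^{-1})\Big(1+2\sqrt n\,\frac{B_1}{B_2}\Big)=o(n^{-1/2}).
\end{align*}
Since $\varepsilon$ was arbitrary, \eqref{goal} follows.
\end{proof}

By the local limit theorem, $\sqrt{\pi n/2}\,\Q_p(\{j\})\to1/(2\sqrt\alpha)$ for every $j\in\Z$. So Theorem \ref{asym} decides when each of the two bounds for $M(p,t)$ from the introduction is asymptotically exact.

\begin{corollary}\label{phases}
Put $\ell:=2m+1$ and let $r\in\N$.
\begin{itemize}
\item[(a)] We have $M(p,t)/\Q_p([-m,m+1])\to1$ if and only if $\tau\ge1/2$.
\item[(b)] Let $\frac{r-1}{2r-1}\le\tau<\frac r{2r+1}$. Then $M(p,t)/\Q_p([-m,m])\to1$ if and only if
\[
\alpha\ \le\ \frac{\ell^2}{\ell^2+(4r-2)\ell+1}.
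\]
If $k\le2r-1$ is odd and $\alpha=\ell/(\ell+k)$, then $k$ is the only maximizer in \eqref{limit}.
\item[(c)] Statement \eqref{main} fails for $m=0$ and large $n$ if $\tau=r/(2r+1)$ is admitted, and also if $1/(4r)$ is replaced by any larger number.
\end{itemize}
\end{corollary}

\begin{proof}
(a) By \eqref{floor}, we have $\gamma_k\le(m+1)/\sqrt\alpha$, with strict inequality for odd $k$. Equality holds for $k=2$ if and only if $\tau\ge1/2$.

(b) Here $\gamma_2=\ell/(2\sqrt\alpha)$. For odd $k>2r-1$ we have $\lfloor k\tau\rfloor\le(k-3)/2$, and so $\gamma_k<\gamma_2$. For odd $k\le2r-1$ we have $\lfloor k\tau\rfloor=(k-1)/2$, and so
\[
2\gamma_k=\frac{\ell k+1}{\sqrt{\alpha k^2+1-\alpha}}.
\]
This exceeds $2\gamma_2$ if and only if $\alpha(\ell^2+2k\ell+1)>\ell^2$, which proves the first claim. By the Cauchy-Schwarz inequality, it is at most $(\ell^2/\alpha+1/(1-\alpha))^{1/2}$, a number larger than $2\gamma_2$, with equality exactly for $k=\ell(1-\alpha)/\alpha$. This proves the second claim.

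(c) For $m=0$, the threshold in (b) is $1/(4r)$. Apply (b) with $r+1$ in place of $r$ to $t=r/(2r+1)$ and $\alpha=1/(4r)$, and then with $r$ itself to $t=(r-1)/(2r-1)$ and $\alpha>1/(4r)$.
\end{proof}

\section{A comparison theorem}\label{sec:comp}

Let $\stge$ denote the usual stochastic order. For sums $S$ and $T$ of independent symmetric terms $X_i$ and $Y_i$, the relations $|X_i|\stge|Y_i|$ do not imply $|S|\stge|T|$. They do under the unimodality assumptions of Birnbaum (1948), and they always do up to a factor $2$ in the tail probabilities, by Pruss (1997). For three point variables $Y_i$, Mattner (2008, Theorem 3.1) compared the tails at the positive lattice points, counting atoms with weight $1/2$. In that setting we can now say how far $|S|$ has to be shifted for the ordering itself to hold.

\begin{theorem}
Let $\alpha\in\,]0,1]$, $h>0$ and $r:=\lfloor1/(4\alpha)\rfloor$. Consider all $n\in\N$ and all sums $S=\sum_{i=1}^nX_i$ and $T=\sum_{i=1}^nY_i$ of independent symmetric terms with
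\[
\P(Y_i\in\{-h,0,h\})=1,\qquad\P(Y_i\ne0)\le\alpha,\qquad|X_i|\stge|Y_i|
\]
for every $i$. The smallest $\kappa$ for which $|S|+\kappa h\stge|T|$ always holds is
\[
\kappa=\frac{r+1}{2r+1}.
\]
\end{theorem}

\begin{proof}
Let $h=1$ and $p_i:=\P(Y_i\ne0)$. The assumption on the $X_i$ is then \eqref{ass}. A negative $\kappa$ fails for $S=T=0$. For $\kappa\ge0$, since $T$ is integer valued, the ordering is equivalent to
\begin{equation}\label{order}
\P(|S|<m+1-\kappa)\ \le\ \Q_p([-m,m])\qquad(m\in\N_0).
\end{equation}
Let $\kappa=(r+1)/(2r+1)$. If $r=0$, then \eqref{order} is trivial for $m=0$, and otherwise follows by letting $t$ increase to $m$ in \eqref{mattner}. If $r\ge1$, the open interval in \eqref{order} consists of $m$ half-open intervals of length $2$ and an open one of length $2r/(2r+1)$, so Theorem \ref{exact} applies.

For a smaller $\kappa$, inequality \eqref{order} would give $M(p,r/(2r+1))=\Q_p(\{0\})$ for all $n$ and $p\in[0,\alpha]^n$. We may assume $\alpha<1$, since $\alpha=1$ and $\alpha=1/2$ have the same $r$. As $\alpha>1/(4r+4)$, this contradicts Corollary \ref{phases}(b) with $r+1$ in place of $r$.
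\end{proof}

\section{Historical notes}\label{sec:hist}

Inequality \eqref{mattner} goes back to Erd\H{o}s (1945) if all $p_i$ equal $1$, and to Kanter (1976) if $m=0$. Mattner's version holds for unions of sets in seminormed spaces, whereas we have treated only the real line. The induction for $m\ge1$ in Theorem \ref{exact} is the argument of Kleitman (1970), as presented by Mattner, with one additional set carried along. The main work lies in the case $m=0$ and $r\ge2$. For $r=1$, all the coins in \eqref{type2} are fair and Erd\H{o}s' theorem can replace our lemmas.

Leader \& Radcliffe (1994) and Ju\v{s}kevi\v{c}ius (2022) obtained sharp bounds for the concentration function of a sum in terms of those of its summands. Point probabilities were studied by Ju\v{s}kevi\v{c}ius \& Kurauskas (2019) and Kurauskas (2026). These results do not use symmetry. For $t<1/2$ and $p_i\le1/2$, assumption \eqref{ass} implies that each term gives mass at most $1-p_i$ to any half-open interval of length $h$, and Theorem 1.2 of Ju\v{s}kevi\v{c}ius then yields $M(p,t)\le\Q_{2p}(\{0,1\})$. For fixed equal $p_i>0$ in the range of \eqref{main}, this is asymptotically $\sqrt2$ times the true value, while \eqref{mattner} is twice the true value. Extremal configurations that depend arithmetically on a parameter also occur in Singhal's (2019) solution of the Littlewood-Offord problem for biased coins.

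Bernoulli decompositions were combined with Sperner bounds for biased coins by Aizenman, Germinet, Klein \& Warzel (2009). The first splitting in Lemma \ref{short} is due to de Bruijn, van Ebbenhorst Tengbergen \& Kruyswijk (1951). The resulting process of chain sizes is the discrete Bessel process of Pitman (1975), and stopping it at size $r$ is an instance of the duality of Diaconis \& Fill (1990).

\section*{References}
{\footnotesize
\begin{description}
\item[\sc Aizenman, M., Germinet, F., Klein, A. \& Warzel, S. (2009).] On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. {\it Probab.\ Theory Related Fields} {\bf 143}, 219-238.

\item[\sc Birnbaum, Z.W. (1948).] On random variables with comparable peakedness. {\it Ann.\ Math.\ Statist.} {\bf 19}, 76-81.

\item[\sc de Bruijn, N.G., van Ebbenhorst Tengbergen, C. \& Kruyswijk, D. (1951).] On the set of divisors of a number. {\it Nieuw Arch.\ Wiskunde (2)} {\bf 23}, 191-193.

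\item[\sc Darroch, J.N. (1964).] On the distribution of the number of successes in independent trials. {\it Ann.\ Math.\ Statist.} {\bf 35}, 1317-1321.

\item[\sc Diaconis, P. \& Fill, J.A. (1990).] Strong stationary times via a new form of duality. {\it Ann.\ Probab.} {\bf 18}, 1483-1522.

\item[\sc Erd\H{o}s, P. (1945).] On a lemma of Littlewood and Offord. {\it Bull.\ Amer.\ Math.\ Soc.} {\bf 51}, 898-902.

\item[\sc Ju\v{s}kevi\v{c}ius, T. (2022).] The sharp form of the Kolmogorov-Rogozin inequality and a conjecture of Leader-Radcliffe. arXiv:2201.09861.

\item[\sc Ju\v{s}kevi\v{c}ius, T. \& Kurauskas, V. (2019).] On Littlewood-Offord theory for arbitrary distributions. arXiv:1912.08770.

\item[\sc Kanter, M. (1976).] Probability inequalities for convex sets and multidimensional concentration functions. {\it J.\ Multivariate Anal.} {\bf 6}, 222-236.

\item[\sc Kleitman, D. (1970).] On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. {\it Advances in Math.} {\bf 5}, 155-157.

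\item[\sc Kurauskas, V. (2026).] An asymptotically optimal bound for the concentration function of a sum of independent integer random variables. arXiv:2603.11043.

\item[\sc Leader, I. \& Radcliffe, A.J. (1994).] Littlewood-Offord inequalities for random variables. {\it SIAM J.\ Discrete Math.} {\bf 7}, 90-101.

\item[\sc Mattner, L. (2008).] Lower bounds for tails of sums of independent symmetric random variables. {\it Teor.\ Veroyatn.\ Primen.} {\bf 53}, 397-403. Numbering as in arXiv:math/0609200.

\item[\sc Nagaev, S.V. (2001).] Lower bounds for probabilities of large deviations of sums of independent random variables. {\it Theory Probab.\ Appl.} {\bf 46}, 728-735.

\item[\sc Pitman, J.W. (1975).] One-dimensional Brownian motion and the three-dimensional Bessel process. {\it Adv.\ Appl.\ Probab.} {\bf 7}, 511-526.

\item[\sc Pruss, A.R. (1997).] Comparisons between tail probabilities of sums of independent symmetric random variables. {\it Ann.\ Inst.\ Henri Poincar\'e} {\bf 33}, 651-671.

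\item[\sc Singhal, M. (2019).] Erd\H{o}s-Littlewood-Offord problem with arbitrary probabilities. arXiv:1912.02886.

\item[\sc Yehuda, G. \& Yehudayoff, A. (2021).] Slicing the hypercube is not easy. arXiv:2102.05536.
\end{description}
}
\end{document}
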